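# A Doubly Logarithmic Gap for Task Relation Coefficients in Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to use task similarity is to train each task on a weighted sum of all the empirical losses. Shui et al. (2019) bound the average risk of this method in terms of a matrix of task relation coefficients, and choose the matrix by minimizing the bound. We ask how far the minimized bound can be from the minimax average excess risk, when the pairwise distances between $T$ tasks are known and arbitrary. For every infinite class of finite VC dimension, including thresholds on the line, the worst ratio is $(\log\log T)^{1+o(1)}$. We first prove a minimax lower bound that matches the minimized bound up to $O(\log\log T)$, for all task metrics and sample sizes. We then construct a task metric on which another learner beats every fixed coefficient matrix by a factor $\Omega(\log\log T/\log\log\log T)$. For infinite classes of finite Littlestone dimension the ratio is exactly $\Theta(\log\log T)$. For finite classes it is exponentially larger, namely $\Theta(\log T)$.

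## 1 Introduction

When labelled data are scarce, a learner can borrow examples from related problems. In multitask learning (MTL) every task both borrows and lends, and performance is usually measured by the risk averaged over the tasks. Borrowing reduces variance, and it adds a bias that depends on how similar the tasks are.

Shui et al. (2019) turn this trade-off into an algorithm. Each task $t$ receives a probability vector $\boldsymbol\alpha_t$ of relation coefficients. Their bounds on the average risk contain a weighted sum of pairwise task distances and a weighted $\ell_2$ norm of each $\boldsymbol\alpha_t$, and their algorithm updates the coefficients by minimizing these bounds.

This minimization separates over the tasks, so each task is protected against its own worst case. However, the worst cases of different tasks need not occur together, because the tasks must respect all the pairwise distances at once. A learner judged on the average might profit from this. Is the minimized bound nevertheless the right rate for every matrix of distances? If not, how much can be gained?

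We show that the gain is unbounded, but doubly logarithmic in the number of tasks whenever the hypothesis class is infinite. Any infinite class lets an adversary place many overlapping hard problems on disjoint parts of the input space. Each part then carries little probability, so a task can belong to many hard problems only if each of them involves few examples. This leads to a covering problem on the task metric, which we solve in $\log\log T$ rounds. In the other direction, we give a learner based on chaining and Fourier analysis over the set of tasks, together with task metrics on which it outperforms all relation coefficients.

## 2 Related Work

**Weighted losses in MTL.** Learning from several sources at known distances was studied by Crammer et al. (2008), and weighted losses by Ben-David et al. (2010) and Konstantinov and Lampert (2019). Shui et al. (2019) treat the full coefficient matrix and the average risk. Ding and Wang (2022) analyze collaboration weights under the similarity measure used here.

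**Lower bounds.** The closest work is Even et al. (2022). In stochastic convex optimization with an arbitrary metric of biases, they prove matching bounds for one fixed agent. They also give an upper bound for the average over the agents, equal to the mean of the single-agent complexities. Their lower bound uses a different instance for each agent, so it does not match that mean. Hanneke and Kpotufe (2022), Hanneke and Xu (2026), and Chakraborty and Maity (2026) also study a single target, with emphasis on unknown similarities. Lower bounds for an average are known for particular geometries, such as a single heterogeneity radius (Chen et al., 2021) or drift in time (Barve and Long, 1997; Dorn et al., 2026). Our lower bound holds for every metric and every given hypothesis class. We are not aware of an earlier doubly logarithmic bound for this problem, in either direction.

**Tools.** We use the random partitions of Calinescu et al. (2005), with the analysis of Mendel and Naor (2007). One such partition loses a factor $\log T$, and expanders show that this loss is necessary, as in metric embeddings (Linial et al., 1995). Our statements on finite classes follow this familiar pattern and are included for contrast. Our iterated cover is in the spirit of sparse covers (Awerbuch and Peleg, 1990) and of the doubly exponential scales of Seymour (1995). The alternation argument in Lemma 2 is standard in model theory (Simon, 2015). The radius in Lemma 1 is an analogue of that of Mettu and Plaxton (2003), and Geometry II uses random Cayley graphs (Alon and Roichman, 1994).

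## 3 Preliminaries

Let $\mathcal H\subseteq\{-1,1\}^{\mathcal X}$ have VC dimension $d$, with $1\le d<\infty$. We take $\mathcal X$ countable to avoid questions of measurability. There are $T\ge16$ tasks. Task $t$ is a distribution $\mathcal D_t$ on $\mathcal X\times\{-1,1\}$, from which we observe $m_t\ge1$ examples. All examples are independent. We write $R_t(h)=\Pr_{\mathcal D_t}(h(x)\ne y)$ for the risk and $\hat R_t(h)$ for the empirical risk.

A learner, possibly randomized, returns $\hat h_1,\dots,\hat h_T\in\mathcal H$. Its average excess risk is
$$\mathcal E=\frac1T\sum_{t=1}^T\Big(\mathbb E R_t(\hat h_t)-\inf_{h\in\mathcal H}R_t(h)\Big).$$
Given coefficients $\boldsymbol\alpha_t$ in the simplex $\Delta^T$, *weighted empirical risk minimization* (weighted ERM) returns for task $t$ a minimizer of $\sum_i\alpha_{t,i}\hat R_i(h)$.

The letters $c$ and $C$ denote positive absolute constants.

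## 4 Similarity Measures

**Task metric.** Let $\rho$ be a pseudometric on $[T]$, known to the learner. The tasks are *$\rho$-similar* if
$$|R_t(h)-R_i(h)|\le\rho(t,i)\qquad\text{for all }h\in\mathcal H\text{ and }t,i\in[T].\tag{1}$$
Thus $\rho$ bounds the discrepancy of Mohri and Muñoz Medina (2012). Both proofs of Shui et al. use similarity through (1). Their right-hand side is the $\mathcal H$-divergence, or a multiple of the Wasserstein distance, plus a joint optimal error $\lambda_{t,i}$. Any matrix of such bounds can be replaced by its shortest-path closure without changing (1), so the triangle inequality is no restriction.

We write $B(t,r)$ for closed balls, and we call $m(S)=\sum_{i\in S}m_i$ the *mass* of $S\subseteq[T]$. Lipschitz constants refer to $\rho$.

**The minimized bound.** For $k\ge1$ define
$$U_k=\min_{\boldsymbol\alpha_1,\dots,\boldsymbol\alpha_T\in\Delta^T}\ \frac1T\sum_{t=1}^T\Bigg[\underbrace{\sum_{i}\alpha_{t,i}\,\rho(t,i)}_{\text{Task distance}}+\underbrace{\sqrt{k\sum_i\frac{\alpha_{t,i}^2}{m_i}}}_{\text{Sampling error}}\Bigg].\tag{2}$$
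For $k=d$ this is the excess-risk form of the bound of Shui et al. We have removed its logarithmic factors and the cost of estimating the distances, and we average the sampling errors instead of summing them.

**The gap.** Let $M$ be the infimum, over all learners, of the supremum of $\mathcal E$ over $\rho$-similar tasks. Let $W$ be the same quantity for weighted ERM, with coefficients fixed before the data are seen. Then
$$M\le W\le C\,U_d.\tag{3}$$
The second inequality is standard. The excess risk of task $t$ is at most $2\sum_i\alpha_{t,i}\rho(t,i)+2\sup_h|\sum_i\alpha_{t,i}(\hat R_i-R_i)(h)|$. Symmetrization and Dudley's entropy integral bound the expected supremum by $C(d\sum_i\alpha_{t,i}^2/m_i)^{1/2}$. The object of this paper is
$$G_{\mathcal H}(T)=\sup_{\rho,\;m_1,\dots,m_T}\frac{U_d}{M}.$$

## 5 Theoretical Guarantees

Our first result shows that the minimized bound is nearly optimal on every task metric.

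**Theorem 1.** *For every pseudometric $\rho$ and all sample sizes, the following hold.*

*(a) If $\mathcal H$ is infinite, then*
$$M\ \ge\ \frac{c\,U_1}{\log\log T}\ \ge\ \frac{c\,U_d}{\sqrt d\,\log\log T}.$$

*(b) If $\mathcal H$ is the class of affine halfspaces on $\mathbb Q^D$ and all $m_t\ge D$, then $M\ge c\,U_d/\log\log T$.*

*(c) For every $\mathcal H$ and every integer $1\le k\le\min(d,m_1,\dots,m_T)$, we have $M\ge c\,U_k/\log T$.*

Three points help to interpret the theorem.

- No growth or dimension condition is placed on $\rho$, and $d$ may equal $1$ while $T$ is arbitrarily large.
- In (b) the constant does not depend on the dimension. Together with (3), this determines $M$ up to $C\log\log T$ in all the parameters.
- The lower bounds also hold for learners whose outputs lie outside $\mathcal H$.

The second result shows that these factors cannot be removed. For infinite classes, the loss belongs to weighted ERM itself as well as to its bound.

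**Theorem 2.** *Let $T$ be sufficiently large in terms of $\mathcal H$. In each case below, there are a pseudometric and equal sample sizes for which the stated inequality holds.*

*(a) If $\mathcal H$ is infinite, then*
$$W\ \ge\ c\,\frac{\log\log T}{\log\log\log T}\,M .$$
*The pseudometric and the sample sizes depend only on $T$.*

*(b) If $\mathcal H$ is infinite and has Littlestone dimension $L<\infty$, then $W\ge cL^{-2}(\log\log T)\,M$.*

*(c) If $\mathcal H$ is finite, then $U_1\ge c\,|\mathcal H|^{-1/2}(\log T)\,M$.*

The two theorems and (3) give the following orders of growth, with constants depending on $\mathcal H$.

| Hypothesis class | Example | $G_{\mathcal H}(T)$ |
|---|---|---|
| Finite | all labelings of $d$ points | $\Theta(\log T)$ |
| Infinite, finite Littlestone dimension | singletons, affine subspaces of $\mathbb Q^D$ | $\Theta(\log\log T)$ |
| Any other VC class | thresholds, halfspaces | $O(\log\log T)$ and $\Omega\!\big(\frac{\log\log T}{\log\log\log T}\big)$ |

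**Remark.** When all $m_t\ge d$, the minimized $t$-th term of $U_d$ is within a constant factor of the minimax risk of task $t$ alone (see after Lemma 4). This is the classification analogue of the result of Even et al. (2022). The table therefore compares the average of the worst cases with the worst case of the average.

## 6 Learning Beyond Relation Coefficients

We now describe the metrics and the learner behind Theorem 2(a) and (b). Suppose that $T=2^N$, identify the tasks with $\Omega=\mathbb F_2^N$, and give each task $N$ examples. Other values of $T$ are handled in the proof. For $S\subseteq[N]$, let $\chi_S(t)=(-1)^{\sum_{v\in S}t_v}$.

### 6.1 Task geometries

Put
$$n_0=\lceil N^{1/4}\rceil,\qquad n_j=2^jn_0,\qquad J=\max\{j:n_j\le N/8\},\qquad \delta=\frac{N^42^{n_0}}{\sqrt T}.$$
Given generators $\Gamma\subseteq\Omega$, let $\operatorname{dist}(t,i)$ be the least number of generators with sum $t+i$, or infinity if there is no such sum. Set
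$$\rho(t,i)=\delta\min\{\operatorname{dist}(t,i),N\}.$$
Each geometry comes with an integer $s$. We will show that weighted ERM has error at least $cs\delta$, whereas an error of order $\delta$ is attainable.

**Geometry I (any VC class).** Let $\ell=\lceil\log_2(N+1)\rceil$, $q=\ell^5$ and $s=\lfloor\log N/(2\log q)\rfloor$. Split the coordinates into $\binom qs\le\sqrt N$ blocks, indexed by the $s$-subsets of $[q]$, whose sizes differ by at most one. For $a\in[q]$, let $I_a$ be the union of the blocks whose index contains $a$. There are two kinds of generators:

- vectors that vanish on some $I_a$;
- vectors with at most a fraction $1/(4s)$ of ones in every block.

**Geometry II (Littlestone dimension $L$).** Let $A=12L$ and $s=\lfloor(J-2)/(2A+6)\rfloor$. Let $\Omega_j$ be the subspace of vectors that vanish on the first $n_j$ coordinates. For $0\le j<J$, choose a list $\Gamma_j$ of $2^{(A+3)n_j}$ vectors of $\Omega_j$ such that
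$$\Big|\frac1{|\Gamma_j|}\sum_{z\in\Gamma_j}\chi_S(z)\Big|\le2^{-(A+2)n_j/2}\qquad\text{for all }S\not\subseteq[n_j].\tag{4}$$
Such lists exist for large $N$: by Hoeffding's inequality, a random list fails with probability at most $2^{N+1}\exp(-2^{n_j}/2)$. The generators are the members of these lists and of $\Gamma_J=\Omega_J$.

### 6.2 Training algorithm

A family of tasks defines a joint law $\mathcal D$ of $(t,x,y)$, with $t$ uniform. Let $\mathcal A$ consist of the events
$$\{\chi_S(t)=b,\ h(x)\ne y\}\quad\text{and}\quad\{\chi_S(t)=b,\ h(x)\ne y,\ h'(x)=y\},$$
where $S\subseteq[N]$, $b=\pm1$ and $h,h'\in\mathcal H$. Put $w=N^2/T$. The learner is a minimum distance estimator that fits all tasks jointly.

> **Algorithm 1: Joint fitting of the tasks**
>
> 1. Draw $T$ independent uniform task indices, and attach to each an unused example of that task. Let $\hat{\mathcal D}$ be the empirical law of these triples.
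> 2. Find $\rho$-similar tasks whose joint law $\mathcal D'$ satisfies
> $$|\mathcal D'(E)-\hat{\mathcal D}(E)|\le\sqrt{w\,\mathcal D'(E)}+w\qquad\text{for all }E\in\mathcal A.\tag{5}$$
> 3. For each $t$, return a hypothesis whose risk under $\mathcal D'_t$ is within $1/T$ of the infimum over $\mathcal H$.
>
> If step 1 runs out of examples or step 2 has no solution, return arbitrary hypotheses.

## 7 Conclusion

For every infinite VC class, minimizing the similarity bound over the relation coefficients is minimax optimal for the average risk up to $O(\log\log T)$, and no fixed coefficients are optimal up to a constant on all metrics. A factor $\log\log\log T$ remains open for classes of infinite Littlestone dimension. Our results concern the worst case under (1), with label noise allowed. They do not address the faster rates available under low noise. Algorithm 1 establishes a statistical separation and is not computationally efficient.

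## Proof of Theorem 1

### Theoretical tools

#### The critical radius

Fix $k$. Let $b_t$ be the minimum of the bracket in (2), and let
$$r_t=\min\{r>0:\ r^2\,m(B(t,r))\ge k\}.$$

**Lemma 1.** *We have $r_t\le b_t\le2r_t$ and $|r_t-r_i|\le\rho(t,i)$. Moreover, $m(B(t,r))\le k/r_t^2$ for all $r<r_t$.*

*Proof.* Coefficients proportional to $m_i$ on $B(t,r_t)$ give $b_t\le2r_t$. Now let $r<r_t$, and suppose that $\boldsymbol\alpha_t$ puts weight $a$ on $B(t,r)$. The first term of the bracket is at least $(1-a)r$. By Cauchy–Schwarz, the second is at least $a\sqrt{k/m(B(t,r))}\ge ar$. Hence $b_t\ge r_t$.

The Lipschitz property follows from $B(t,r_t)\subseteq B(i,r_t+\rho(t,i))$. Finally, $m(B(t,r))<k/r'^2$ whenever $r<r'<r_t$, and we let $r'\uparrow r_t$. ∎

#### Selectors

For a finitely supported signed measure $\mu$ on $\mathcal X$, write $\mu(h)=\sum_x\mu(x)h(x)$ and $\|\mu\|=\sum_x|\mu(x)|$. A *$(k,p)$-selector* is a family $(\mu_{a,l})_{a\in[k],\,l\in[p]}$ of such measures, with disjoint supports and norm $1$, that satisfies two conditions.

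- **(S1)** $\sum_{a,l}|\mu_{a,l}(h)|\le k$ for all $h\in\mathcal H$.
- **(S2)** For every $l$ and every $\sigma\in\{-1,1\}^k$, some $h\in\mathcal H$ satisfies $\sigma_a\mu_{a,l}(h)\ge\frac12$ and $\mu_{a,l'}(h)=0$ for all $a$ and all $l'\ne l$.

The point masses on a shattered set of size $k$ form a $(k,1)$-selector.

**Lemma 2.** *Let $\mathcal H$ be infinite and $p\ge1$. There are a point $x_0$, hypotheses $h_1,\dots,h_p\in\mathcal H$ that agree at $x_0$, and signed measures $\nu_1,\dots,\nu_p$ of norm $1$ such that*
$$\nu_i(h_j)=\mathbf 1\{i=j\},\qquad\sum_j|\nu_j(h)|\le1\quad\text{for all }h\in\mathcal H.$$
*The supports are disjoint, avoid $x_0$, and have at most $2d+1$ points each.*

*Proof.* Since $\mathcal H$ is infinite, there is an infinite sequence of points whose vectors $(h(x))_{h\in\mathcal H}$ are distinct. By Ramsey's theorem, it has a subsequence $x_0,x_1,\dots$ on which all increasing $(2d+1)$-tuples realize the same set of label patterns. The same then holds for each shorter length, by taking prefixes.

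Some pattern of length $d+1$ is never realized. An alternating string of length $2d+2$ contains every pattern of length $d+1$ as a subsequence. Hence the largest number $n$ of sign changes of a hypothesis along the sequence is at most $2d$. Also $n\ge1$, because the vectors are distinct.

Split $x_1,x_2,\dots$ into consecutive blocks of $n+1$ points. Some increasing $(n+1)$-tuple realizes an alternating pattern, so each block does. Let $h_j$ alternate on the $j$-th block $z_0,\dots,z_n$. It has no other sign change, so it is constant on every other block. Put
$$\nu_j=\frac1{2n}\sum_{v=1}^nh_j(z_v)\,(\mathbf 1_{z_v}-\mathbf 1_{z_{v-1}}).$$
Then $\|\nu_j\|=1$ and $\nu_i(h_j)=\mathbf 1\{i=j\}$. For any $h$, the quantity $n|\nu_j(h)|$ is at most the number of sign changes of $h$ inside block $j$. This gives $\sum_j|\nu_j(h)|\le1$. Finally, keep $p$ blocks whose hypotheses agree at $x_0$. ∎

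**Lemma 3.** *For every $p$, an infinite class has a $(1,p)$-selector, and the halfspaces on $\mathbb Q^D$ have a $(D,p)$-selector.*

*Proof.* For the first claim, apply Lemma 2 with $2p$ measures and take $\mu_{1,l}=(\nu_{2l-1}-\nu_{2l})/2$.

For the second, use the points $(v,v^2,\dots,v^D)$ with $v=1,\dots,4pD$. On these points halfspaces are signs of polynomials of degree at most $D$. They therefore realize exactly the strings with at most $D$ sign changes. Split the points into $D$ consecutive groups, each made of $2p$ consecutive pairs. For the $j$-th pair $(z,z')$ of group $a$, let $\nu_{a,j}=(-1)^a(\mathbf 1_{z'}-\mathbf 1_z)/2$. Then $\sum_{a,j}|\nu_{a,j}(h)|\le D$.

Given $j_1,\dots,j_D$, consider the string that starts with $+1$ and changes sign exactly inside pair $j_a$ of each group $a$. It gives $\nu_{a,j}(h)=\mathbf 1\{j=j_a\}$. So $\mu_{a,l}=(\nu_{a,2l-1}-\nu_{a,2l})/2$ is a selector. ∎

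#### Superposing hard problems

A *layer* is a family of nonnegative 1-Lipschitz functions on $[T]$ with disjoint supports. The next lemma applies Assouad's method to several layers at once.

**Lemma 4.** *Suppose that $\mathcal H$ has a $(k,p)$-selector and that all $m_i\ge k$. Let $\mathcal F_1,\dots,\mathcal F_p$ be layers with weights $w_l>0$ and $\sum_lw_l\le1$. Assume that*
$$\sum_im_if(i)^2\le\frac{k\,w_l^3}{32}\qquad\text{for all }l\text{ and }f\in\mathcal F_l.\tag{6}$$
*Let $F(t)$ be the largest value at $t$ of any of these functions. There is a prior on $\rho$-similar tasks under which every learner has expected excess risk at least $F(t)/8$ on each task $t$.*

*Proof.* Increasing the weights preserves (6), so assume that they sum to $1$. Draw independent uniform signs $\sigma_{a,l,f}$, and set
$$\theta_{a,l}(i)=\sum_{f\in\mathcal F_l}\sigma_{a,l,f}\,f(i).$$
This function is 2-Lipschitz, since at most two terms are nonzero on any pair of tasks. By (6) and $m_i\ge k$, we have $|\theta_{a,l}(i)|\le w_l/2$.

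In task $i$, give a point $x$ in the support of $\mu_{a,l}$ probability $w_l|\mu_{a,l}(x)|/k$, and set
$$\mathbb E[y\mid x]=\operatorname{sign}(\mu_{a,l}(x))\,\theta_{a,l}(i)/w_l.$$
For every classifier $h$,
$$R_i(h)=\frac12-\frac1{2k}\sum_{a,l}\theta_{a,l}(i)\,\mu_{a,l}(h).\tag{7}$$
By (S1) the tasks are $\rho$-similar. Applying (S2) to a layer that attains $F(t)$ gives $\inf_{h\in\mathcal H}R_t(h)\le\frac12-F(t)/4$.

Now flip one sign $\sigma_{a,l,f}$ and keep the others fixed. The Kullback–Leibler divergence between signs of means $u$ and $-u$ is at most $4u^2$ when $|u|\le\frac12$. So the divergence between the two laws of the whole sample is at most
$$\sum_im_i\,\frac{w_l}k\cdot\frac{4f(i)^2}{w_l^2}\le\frac{w_l^2}8.$$
By Pinsker's inequality, their total variation distance is at most $w_l/4$. Since $|\mu_{a,l}(\hat h_t)|\le1$, it follows that $\mathbb E[\sigma_{a,l,f}\,\mu_{a,l}(\hat h_t)]\le w_l/4$. At most one function per layer is nonzero at $t$, so (7) gives $\mathbb ER_t(\hat h_t)\ge\frac12-F(t)/8$. ∎

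The Remark in Section 5 follows by taking $k=d$ and the single function $(r_t/8-\rho(t,\cdot))_+$, with weight $1$.

#### Random clusters

The following is the padding estimate of Mendel and Naor (2007), with a prescribed set of centres.

**Lemma 5.** *Let $Z\subseteq[T]$, $a\ge0$ and $\eta>0$, and let $\lambda\ge1$ be an integer. There are random disjoint clusters $C_z\subseteq B(z,a+2\lambda\eta)$, for $z\in Z$, with the following property. If $t$ has at least one point of $Z$ within distance $a$, and at most $n$ within distance $a+2\lambda\eta$, then $B(t,\eta)$ lies inside one cluster with probability at least $n^{-1/\lambda}$.*

*Proof.* Choose $v\in[\lambda]$ and an ordering of $Z$, independently and uniformly. Assign each task to the first centre within distance $a+(2v-1)\eta$, if there is one. Let $Z^v=Z\cap B(t,a+2v\eta)$. If the first point of $Z^v$ lies in $Z^{v-1}$, it receives all of $B(t,\eta)$. By the inequality of arithmetic and geometric means, this has probability
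$$\frac1\lambda\sum_{v=1}^\lambda\frac{|Z^{v-1}|}{|Z^v|}\ge\Big(\frac{|Z^0|}{|Z^\lambda|}\Big)^{1/\lambda}\ge n^{-1/\lambda}.\qquad∎$$

The next lemma is the main step. Clusters of small mass may overlap heavily and still satisfy (6). Clusters of large mass are locally few, so their centres can be clustered again with much less overlap. Each round increases the radius only additively.

**Lemma 6 (light covers).** *Let $j^*=\lceil\log_2\log_2T\rceil$, $D_j=2^{2^j}$ and $\Lambda=112(j^*+1)$. Let $V\subseteq[T]$ and $\eta,K>0$ satisfy $m(B(t,\Lambda\eta))\le K$ for all $t\in V$. Then one can choose, for each level $0\le j\le j^*$, $D_j$ families of subsets of $[T]$ such that:*

1. *the sets within each family are disjoint;*
2. *every set of level $j$ has mass at most $64K/D_j^6$;*
3. *for at least half of the tasks $t\in V$, the ball $B(t,\eta)$ lies inside one of the sets.*

*Proof.* Put $a_j=56(j^*-j)\eta$ for $-1\le j\le j^*$, so that $2a_{-1}=\Lambda\eta$. We run rounds $j=j^*,\dots,0$. Round $j$ starts with a set of centres $Z_j$ and a set of active tasks in $V$, satisfying two invariants.

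- **(I1)** Every active task has a centre within distance $a_j$.
- **(I2)** Every $t\in V$ has at most $D_j^{14}$ centres within distance $a_{j-1}$.

Initially $Z_{j^*}=V$ and all of $V$ is active. Both invariants hold, since $T\le D_{j^*}$.

In round $j$, apply Lemma 5 independently $D_j$ times, with $Z=Z_j$, $a=a_j$ and $\lambda=28$. Each cluster lies within distance $a_{j-1}$ of its centre. Call a cluster *light* if its mass is at most $64K/D_j^6$, and *heavy* otherwise. The light clusters of each repetition form one family. Let $Z_{j-1}$ be the set of centres of heavy clusters.

An active task $t$ becomes *covered* if $B(t,\eta)$ lies inside a light cluster, and *lost* if it lies inside no cluster. Otherwise the ball lies inside a heavy cluster and $t$ stays active. Thus (I1) is preserved.

For (I2), let $j\ge1$ and $t\in V$. A cluster whose centre is within distance $a_{j-2}$ of $t$ is contained in $B(t,\Lambda\eta)$. That ball has mass at most $K$, so each repetition has at most $D_j^6$ heavy clusters of this kind. There are at most $D_j^7=D_{j-1}^{14}$ in total, as required.

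In round $0$ the mass threshold equals $K$. A cluster containing $t\in V$ lies inside $B(t,\Lambda\eta)$, so it is light. Hence no task is active at the end.

Conditionally on earlier rounds, an active task is lost in round $j$ with probability at most $(1-D_j^{-1/2})^{D_j}\le e^{-\sqrt{D_j}}$. Since $\sum_{j\ge0}e^{-\sqrt{D_j}}<\frac12$, some outcome covers at least half of $V$. ∎

### Proof in three steps

Take $k=1$ in part (a) and $k=D$ in part (b). By Lemma 3, $(k,p)$-selectors exist for all $p$.

**Step 1: Separating the scales.** For $v\in\mathbb Z$, let $V_v=\{t:2^v\le r_t<2^{v+1}\}$. Keep only the $v$ in one residue class modulo $3$, chosen so that the retained tasks carry at least a third of $\sum_tr_t$. Set
$$K_v=k4^{-v},\qquad\eta_v=2^{v-1}/\Lambda.$$
By Lemma 1, $m(B(t,\Lambda\eta_v))\le K_v$ for $t\in V_v$. Also, a task $i$ at distance less than $\eta_v$ from $V_v$ has $2^{v-1}<r_i<2^{v+2}$. These neighbourhoods are therefore disjoint for different retained $v$.

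**Step 2: Building the layers.** Apply Lemma 6 to each retained $V_v$. For each resulting set $S$, let $S^\circ=\{t\in V_v:B(t,\eta_v)\subseteq S\}$. If $S^\circ\neq\emptyset$, define
$$f_S(i)=\big(\eta_v-\rho(i,S^\circ)\big)_+.$$
This function is 1-Lipschitz, is supported in $S$, and equals $\eta_v$ on $S^\circ$.

For each level $j$ and each $e\in[D_j]$, collect the functions arising from the $e$-th family of level $j$, over all retained $v$. By Step 1 they form a layer. Give it weight $D_j^{-2}$. The weights sum to $\sum_jD_j^{-1}<1$. Condition (6) holds because
$$\sum_im_if_S(i)^2\le\frac{64K_v\eta_v^2}{D_j^6}=\frac{16k}{\Lambda^2D_j^6}\le\frac k{32D_j^6}.$$

**Step 3: Averaging.** At least half of each retained $V_v$ has $F(t)\ge\eta_v$, and $\eta_v>r_i/(4\Lambda)$ for all $i\in V_v$. Lemmas 4 and 1 give
$$M\ge\frac1{8T}\sum_tF(t)\ge\frac1{192\,\Lambda T}\sum_tr_t\ge\frac{U_k}{384\,\Lambda}.$$
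Parts (a) and (b) follow from $U_d\le\sqrt{d/k}\,U_k$, with $d=D+1$ for halfspaces.

For part (c), use a shattered set as a $(k,1)$-selector. Put $\lambda=\lceil\log_2T\rceil$ and redefine $\Lambda=4\lambda$. In Step 2, replace Lemma 6 by one application of Lemma 5, with $Z=V_v$ and $a=0$. Every cluster has mass at most $K_v$, and some outcome covers half of $V_v$. The resulting functions form a single layer of weight $1$. They satisfy (6), since $K_v\eta_v^2\le k/64$. Step 3 is unchanged. ∎

## Proof of Theorem 2

Throughout, $N$ is large in terms of $d$, and in terms of $L$ in Geometry II. Until Step 4 we take $T=2^N$. Expectations $\mathbb E_t$, inner products and $L_2$ norms on $\Omega$ refer to the uniform measure.

### Theoretical tools

We use four published results.

- **Relative VC inequality** (Boucheron et al., 2005, Theorem 5.1). Consider $n$ i.i.d. draws from $P$ and a class of events with shatter function $\Pi$. Let $w\ge4(\ln\Pi(2n)+\ln(4/\beta))/n$. With probability at least $1-2\beta$, every event $E$ in the class satisfies $|\hat P(E)-P(E)|\le\sqrt{wP(E)}+w$.
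- **Covers and nets.** Let a class of sets have VC dimension $d$, and let $Q$ be a probability measure. The class contains a subclass of size at most $e(d+1)(2e/\epsilon)^d$ that approximates each member up to a symmetric difference of measure $\epsilon$ (Haussler, 1995). There is also a set of at most $C(d/\epsilon)\log(2d/\epsilon)$ points that meets every member of measure greater than $\epsilon$ (Haussler and Welzl, 1987).
- **Mistake bound** (Littlestone, 1988). If $\mathcal H$ has Littlestone dimension $L$, some deterministic online learner makes at most $L$ mistakes on every sequence labelled by a member of $\mathcal H$.
- **Generalized Hölder inequality** (Finner, 1992). Suppose that each coordinate belongs to exactly $s$ of the sets $I_1,\dots,I_q$, and that $\phi_a\ge0$ depends only on the coordinates in $I_a$. Then $\mathbb E_t\prod_a\phi_a^{1/s}\le\prod_a(\mathbb E_t\phi_a)^{1/s}$.

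#### Reduction to a deterministic estimate

Let $\tau=N^3/\sqrt T=2^{-n_0}\delta/N$. A *residual* consists of 2-Lipschitz functions $u_h:\Omega\to\mathbb R$, for $h\in\mathcal H$, and a probability measure $Q$ on $\mathcal X$, such that for all $S$, $h$ and $h'$,
$$|\langle u_h,\chi_S\rangle|\le\tau,\qquad|\langle u_h-u_{h'},\chi_S\rangle|\le\tau\sqrt{\max\{Q(h\ne h'),\,1/T\}}.\tag{8}$$

**Lemma 7.** *If every residual satisfies $\mathbb E_t\sup_h|u_h(t)|\le\varepsilon$, then $M\le2\varepsilon+4/T$.*

*Proof.* Step 1 of Algorithm 1 can be coupled with an i.i.d. sample from $\mathcal D$. The coupling fails only if some index is drawn more than $N$ times, which has probability at most $T/(N+1)!\le1/T$. By Sauer's lemma, $\mathcal A$ has $\Pi(2T)\le4T(2T+1)^{2d}$. Hence, outside an event of probability $3/T$, the true law satisfies (5), and step 2 finds a solution $\mathcal D'$.

Let $u_h(t)=R_t(h)-R'_t(h)$, which is 2-Lipschitz by (1). Let $Q$ be the average of the $x$-marginals of $\mathcal D$ and $\mathcal D'$. The coefficient $\langle u_h,\chi_S\rangle$ is a signed sum of two numbers $\mathcal D(E)-\mathcal D'(E)$ with $E\in\mathcal A$. Its absolute value is at most $4\sqrt w+4w\le\tau$.

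Similarly, $\langle u_h-u_{h'},\chi_S\rangle$ is a signed sum of four such numbers, with $E\subseteq\{h(x)\ne h'(x)\}$. Writing $\epsilon=\max\{Q(h\ne h'),1/T\}$, its absolute value is at most $8\sqrt{2w\epsilon}+8w\le\tau\sqrt\epsilon$. So $(u,Q)$ is a residual. The excess risk of task $t$ is at most $2\sup_h|u_h(t)|+1/T$. ∎

#### Chaining

**Lemma 8.** *Every residual has a decomposition $u_h=\sum_{j=0}^Jg_{j,h}$ with the following properties, where $A=10d$.*

1. *Each $g_{j,h}$ is 4-Lipschitz and bounded in absolute value by $5N\delta$.*
2. *For all $S$, $|\langle g_{j,h},\chi_S\rangle|\le2^{-n_j}\delta/N$.*
3. *For $j<J$, the set $\mathcal G_j=\{g_{j,h}:h\in\mathcal H\}$ has at most $2^{An_j}$ members.*

*If $\mathcal H$ has Littlestone dimension $L$, there is such a decomposition with $A=12L$ in which, for each $h$, at most $L+2$ terms are nonzero.*

*Proof.* For $j<J$, Haussler's bound provides a map $\pi_j:\mathcal H\to\mathcal H$ with at most $2^{5dn_j}$ values such that
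$$Q(\pi_jh\ne h)\le\tfrac12\,16^{-n_j}.\tag{9}$$
Put $\pi_Jh=h$, $g_{0,h}=u_{\pi_0h}$, and $g_{j,h}=u_{\pi_jh}-u_{\pi_{j-1}h}$ for $j\ge1$. Property 3 follows by counting pairs. For $j\ge1$ we have $Q(\pi_jh\ne\pi_{j-1}h)\le4^{-n_j}$, and $4^{-n_j}\ge1/T$. So (8) gives property 2, including the case $j=0$. Property 1 follows because the diameter is at most $N\delta$ and $|\mathbb E_tg_{j,h}|\le\delta/N$.

For the last claim we choose the maps differently. Let $\epsilon_j=\frac16 16^{-n_j}$. For any classifier $\psi$, the sets $\{h\ne\psi\}$ with $h\in\mathcal H$ form a class of VC dimension $d$. Fix a set $X_{\psi,j}$ of at most $2^{5n_j}$ points that meets each of them of measure greater than $\epsilon_j$.

Given $h$, run Littlestone's learner through stages $j=0,\dots,J-1$, without restarting. In stage $j$, while its current classifier $\psi$ has $Q(h\ne\psi)>\epsilon_j$, give it a point of $X_{\psi,j}$ on which $\psi$ and $h$ differ, labelled by $h$. Every update is a mistake, so there are at most $L$ updates in total.

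Let $\psi_{j,h}$ be the classifier at the end of stage $j$. An update is specified by its stage and its point, since the label is opposite to the prediction. So $\psi_{j,h}$ takes at most $(1+\sum_{i\le j}2^{5n_i})^L\le2^{6Ln_j}$ values as $h$ varies.

For each $\psi$, fix $\pi(\psi)\in\mathcal H$ whose $Q$-distance to $\psi$ is within $\epsilon_J$ of the infimum. Set $\pi_jh=\pi(\psi_{j,h})$. Then $Q(\pi_jh\ne h)\le3\epsilon_j$, which is (9). The sequence $\pi_0h,\dots,\pi_{J-1}h$ changes at most $L$ times, so at most $L+2$ of the $g_{j,h}$ are nonzero. ∎

Property 2 has a consequence that we use repeatedly.

**($\ast$)** Keep at most $2^{n_j}$ Fourier coefficients of $g_{j,h}$, and multiply each by a number in $[-1,1]$. The resulting function is bounded in absolute value by $\delta/N$.

### Proof in five steps

**Step 1: Balls of radius $s\delta$ are small.** We show that in both geometries
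$$|B(t,s\delta)|\le8^{-n_0}\,T.\tag{10}$$
Since $s<N$, this ball is a translate of the set of sums of at most $s$ generators.

In Geometry I, such a sum involves at most $s$ of the sets $I_a$, and some block lies in all of them. Only generators of the second kind affect this block, so at most a quarter of its coordinates are ones. By Hoeffding's inequality, the vectors having such a block form a fraction at most $\sqrt N\exp(-\lfloor\sqrt N\rfloor/8)\le8^{-n_0}$ of $\Omega$.

In Geometry II, fix the number $s_i$ of generators taken from each $\Gamma_i$, with $\sum_is_i\le s$. Since $\sum_{j=3}^J\sum_{i<j}s_i2^{i-j}\le s$, some $j\in\{3,\dots,J\}$ satisfies
$$(A+3)\sum_{i<j}s_in_i\le\frac{(A+3)s}{J-2}\,n_j\le\frac{n_j}2.$$
Generators from $\Gamma_i$ with $i\ge j$ vanish on the first $n_j$ coordinates. So these sums take at most $2^{n_j/2}$ values there, and they form a fraction at most $2^{-n_j/2}\le16^{-n_0}$ of $\Omega$. There are at most $(s+1)^{J+1}\le2^{n_0}$ choices of $(s_i)$, which proves (10).

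**Step 2: In Geometry I, $M\le21\delta$.** Fix a residual and its decomposition. Let $E_a$ average over the coordinates outside $I_a$. Let $P$ average over independent flips of each coordinate with probability $1/(8s)$, so that $P\chi_S=(1-\frac1{4s})^{|S|}\chi_S$.

By Hoeffding's inequality, the vector of flips is a generator with probability at least $1-1/N$. Since the diameter is at most $N\delta$, we get $|Pu_h-u_h|\le4\delta$. The operator $E_a$ moves by one generator. Hence
$$|E_aPu_h-u_h|\le6\delta\qquad\text{for all }a\text{ and }h.\tag{11}$$
We will show that for most $t$, every $h$ has an index $a$ with $|E_aPu_h(t)|\le\delta$.

Let $j<J$ and $g\in\mathcal G_j$. Split $Pg=g^{\rm low}+g^{\rm high}$, where $g^{\rm low}$ contains the characters with $|S|\le n_j/\ell$. There are at most $(N+1)^{n_j/\ell}\le2^{n_j}$ of these, so $|g^{\rm low}|\le\delta/N$ by ($\ast$). Put $\gamma_j=n_j/(8\ell^2)$. Since $s\le\ell$,
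$$\|g^{\rm high}\|_2\le5N\delta\,e^{-n_j/(4s\ell)}\le5N\delta\,e^{-2\gamma_j}\le\frac\delta Ne^{-\gamma_j}.$$

Call $a$ *bad for $g$ at $t$* if $(E_a|g^{\rm high}|)(t)>\delta/N$. The function
$$\phi_a=1+e^{\gamma_j}\,\frac N\delta\,E_a|g^{\rm high}|$$
depends only on the coordinates in $I_a$. It is at least $1$, has mean at most $2$, and exceeds $e^{\gamma_j}$ wherever $a$ is bad. Each coordinate lies in exactly $s$ of the sets $I_a$. Finner's and Markov's inequalities therefore give
$$\Pr_t\big(\text{at least }q/\ell\text{ indices are bad for }g\text{ at }t\big)\le2^{q/s}e^{-\gamma_jq/(\ell s)}\le e^{-\gamma_jq/(2\ell s)}\le e^{-\ell n_j/16}.$$
Call $t$ *exceptional* if this event occurs for some $j<J$ and $g\in\mathcal G_j$. The fraction of exceptional tasks is at most $\sum_{j<J}2^{An_j}e^{-\ell n_j/16}\le1/N$.

Let $t$ be nonexceptional and let $h\in\mathcal H$. Since $J\le\ell$, some index $a$ is bad at $t$ for none of $g_{0,h},\dots,g_{J-1,h}$. For this index, $|E_aPg_{j,h}(t)|\le2\delta/N$ for all $j<J$.

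For the last term, $E_aP$ keeps only characters with $S\subseteq I_a$, and $|I_a|\le2Ns/q\le N/16<n_J$. So $|E_aPg_{J,h}|\le\delta/N$ by ($\ast$). Summing over $j$ gives $|E_aPu_h(t)|\le(2J+1)\delta/N\le\delta$, and (11) gives $|u_h(t)|\le7\delta$.

At exceptional tasks we use $|u_h|\le2N\delta+\tau\le3N\delta$. Altogether $\mathbb E_t\sup_h|u_h(t)|\le10\delta$, and Lemma 7 gives $M\le21\delta$.

**Step 3: In Geometry II, $M\le CL\delta$.** Use the second decomposition of Lemma 8. Let $P_j$ average over translations by $\Gamma_j$, and let $\bar P_j$ average over translations by $\Omega_j$. Then $P_J=\bar P_J$. Write
$$g_{j,h}=(g_{j,h}-P_jg_{j,h})+(P_j-\bar P_j)g_{j,h}+\bar P_jg_{j,h}.$$
The first term is at most $4\delta$ in absolute value, and it vanishes for all but $L+2$ values of $j$. The third is at most $\delta/N$ by ($\ast$), because $\bar P_j$ keeps only the characters with $S\subseteq[n_j]$. For the second, when $j<J$, inequality (4) and Parseval's identity give
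$$\mathbb E_t\max_{g\in\mathcal G_j}|(P_j-\bar P_j)g|\le\Big(\sum_{g\in\mathcal G_j}\|(P_j-\bar P_j)g\|_2^2\Big)^{1/2}\le5N\delta\,2^{-n_j}.$$
Summing over $j$ gives $\mathbb E_t\sup_h|u_h(t)|\le(4L+10)\delta$, and Lemma 7 applies.

**Step 4: In both geometries, $W\ge cs\delta$.** We first pass to general $T$. Let $N=\lfloor\log_2T\rfloor$, and place the $T-2^N$ extra tasks at distance zero from distinct points of $\Omega$, with $N$ examples each. The learner gives each extra task the hypothesis of its twin. This at most doubles the masses of balls and the bounds on $M$.

Put $r=s\delta=2^{-N/2+o(N)}$. By (10), every task $t$ satisfies
$$r^2\,m(B(t,r))\le2s^2N^92^{-n_0}\le\tfrac1{64}.\tag{12}$$
Let $Z$ be the set of vectors supported on $I_1$ in Geometry I, and on $[n_J]$ in Geometry II. Every task is within distance $\delta\le r/8$ of $Z$. Also $|Z|\le2^{N/8}$, so
$$(|Z|+1)\sqrt{(2d+1)r}\le\tfrac1{24}.\tag{13}$$
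Fix any coefficients, and put $v_t^2=\sum_i\alpha_{t,i}^2/m_i$. One of the following two cases holds.

*Case 1: $v_t\ge r$ for at least half of the tasks.* Concentrate all tasks on one point where $\mathcal H$ takes both values, with label mean $\epsilon\in(0,\frac12]$. Weighted ERM follows the sign of the weighted label average $\epsilon+Y$. Here $Y$ is centred, $\mathbb EY^2\ge\frac34v_t^2$, and $\mathbb EY^4\le Cv_t^4$.

Hölder's inequality gives $\mathbb E(-Y)_+=\frac12\mathbb E|Y|\ge cv_t$. The Paley–Zygmund inequality then gives $\Pr(Y\le-c_1v_t)\ge c_1$, for an absolute constant $c_1\in(0,1)$. Take $\epsilon=c_1r/2$. Every task with $v_t\ge r$ then has expected excess risk at least $c_1\epsilon$.

*Case 2: $v_t<r$ for at least half of the tasks.* Apply Lemma 2 with index set $Z\cup\{\star\}$. Define
$$f_\star\equiv r/2,\qquad f_z(i)=(r-\rho(z,i))_+\quad\text{for }z\in Z.$$
In task $i$, give a point $x$ in the support of $\nu_z$ probability $r|\nu_z(x)|$ and label mean $\operatorname{sign}(\nu_z(x))f_z(i)/r$. Put the remaining probability on $x_0$, labelled by the common value of the $h_z$. Then
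$$R_i(h)=\kappa(h)-\tfrac12\Phi_i(h),\qquad\Phi_i(h)=\sum_{z\in Z\cup\{\star\}}f_z(i)\,\nu_z(h),$$
where $\kappa(h)$ depends only on $h(x_0)$ and is minimized by every $h_z$. Since $\sum_z|\nu_z(h)|\le1$, the tasks are $\rho$-similar.

Fix $t$ with $v_t<r$. By Cauchy–Schwarz and (12), $\boldsymbol\alpha_t$ puts weight at most $1/8$ on any ball of radius $r$. Hence $\sum_i\alpha_{t,i}f_z(i)\le r/8$ for all $z\in Z$.

For $x\ne x_0$, let $Y_x$ be the sum of the labels observed at $x$, where examples of task $i$ have weight $\alpha_{t,i}/m_i$. Its variance is at most $v_t^2$ times the probability of $x$. Let $\xi=\sum_{x\ne x_0}|Y_x-\mathbb EY_x|$. Cauchy–Schwarz on each support and (13) give $\mathbb E\xi\le r/24$.

The hypothesis $h_\star$ makes no error at $x_0$. So the output $\hat h_t$ satisfies $\sum_{x\neq x_0}Y_x\hat h_t(x)\ge\sum_{x\ne x_0}Y_xh_\star(x)$. With $\zeta=\sum_{z\in Z}|\nu_z(\hat h_t)|$, this implies
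$$\frac r2-2\xi\le\sum_i\alpha_{t,i}\Phi_i(\hat h_t)\le\frac r2(1-\zeta)+\frac r8\zeta.$$
Thus $r\zeta\le16\xi/3$, and
$$\Phi_t(\hat h_t)\le\frac r2(1-\zeta)+r\zeta\le\frac r2+3\xi.$$
On the other hand, a nearest $z\in Z$ has $\Phi_t(h_z)\ge7r/8$. The expected excess risk of task $t$ is therefore at least $\frac12(\frac78-\frac12-\frac18)r=r/8$.

In both cases the remaining tasks have nonnegative excess risk, so $W\ge cs\delta$. In Geometry I we have $s\ge c\log N/\log\log N$, and in Geometry II we have $s\ge c(\log N)/L$. Comparing with Steps 2 and 3 proves (a) and (b).

**Step 5: Finite classes.** For all large $T$ there is an 8-regular multigraph on $[T]$ whose spectral gap is at least an absolute constant (see Hoory et al., 2006). Let $m_t=1$, and let $\rho$ be its graph distance multiplied by $T^{-1/2}$. A ball of graph radius $\lfloor\frac14\log_9T\rfloor$ has at most $T^{1/4}$ vertices. So Lemma 1 gives $U_1\ge c\,T^{-1/2}\log T$.

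Let $\bar R=\frac1T\sum_tR_t$. By (1) and the spectral gap, $\frac1T\sum_t(R_t(h)-\bar R(h))^2\le C/T$ for each $h$. The pooled empirical risk of $h$ has mean $\bar R(h)$ and variance at most $1/T$. Bounding each maximum over $\mathcal H$ by the square root of the sum of squares, we find that pooled ERM has $\mathcal E\le C\sqrt{|\mathcal H|/T}$. This proves (c). ∎
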